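# Slow Mixing in Quasi-Strongly Monotone Variational Inequalities: Sharp Rates, Variance and a Remedy

Claude

*Autonomous unpublished manuscript*

**Abstract.** On quasi-strongly monotone variational inequalities, Stochastic Gradient Descent Ascent (SGDA) and Stochastic Extragradient (SEG) with constant step-size $\gamma$ reach their error floor in about $1/\gamma$ iterations. They are also known to be geometrically ergodic and to satisfy a central limit theorem, with unspecified rate and variance. We determine how long they take to mix in the worst case. For non-smooth operators, SGDA needs $\Theta(\gamma^{-\beta})$ iterations, where
$$\beta=\frac{G^2+\sigma^2}{2\sigma_0^2}.$$
Here $G$ bounds the operator near the solution, $\sigma^2$ is the total noise variance, and $\sigma_0^2$ is the smallest directional variance. The exponent is thus a signal-to-noise ratio, and it can be arbitrarily large already in the plane. The worst-case variance in the central limit theorem is $\Theta(\gamma^{1-\beta})$, which diverges as $\gamma\to0$. For Lipschitz operators with condition number $\kappa$ and isotropic Gaussian noise in dimension $d\ge3$, both methods are slowed by a factor $\Theta(\kappa^{d/2-1})$. Finally, rare Gaussian perturbations restore mixing in $O(d/\gamma)$ iterations while only doubling the error bound.

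## 1 Introduction

Variational inequalities give a common language for minimization, min-max problems and equilibrium computation. When the operator is observed with noise, the standard solvers are SGDA and SEG, often run with a constant step-size. Much of their theory assumes *quasi-strong monotonicity*, which compares each point only with the solution. Under this condition the mean squared error contracts at rate $\gamma\mu$ until it reaches a floor of order $\gamma$, just as for strongly monotone operators [8, 14].

Vlatakis-Gkaragkounis, Giannou, Chen and Xie [17] studied these methods as Markov chains. They treated SGDA for operators of linear growth and SEG for Lipschitz operators. They proved geometric convergence to a unique stationary distribution, and a central limit theorem (CLT) intended for uncertainty quantification. Neither the geometric rate nor the CLT variance is estimated there. We ask:

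> *Does the distribution of the iterates forget the initial point as quickly as the error does? If not, how much longer can it take?*

It can take much longer. In the plane, with isotropic Gaussian noise and $G=2\sigma_0$, the error settles in about $\gamma^{-1}$ steps, while the distribution may need $\gamma^{-3}$.

**Our contributions.**

- For non-smooth operators, we show that SGDA mixes in $O(\gamma^{-\beta})$ steps. The noise may be state-dependent and non-Gaussian.
- We give an explicit operator, independent of $\gamma$, that attains this bound up to a constant factor. It does so for every additive noise law in our class that has finite moments.
- For Lipschitz operators and Gaussian noise, we prove matching upper and lower bounds on the mixing times of both SGDA and SEG.
- We determine the worst-case variance of the averaged SGDA iterate at every horizon. In the hard instances the average is unbiased, yet until the mixing time it improves on a single iterate by at most a constant factor.
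- We give a modification of both methods whose mixing time is linear in $d$ and in $1/\gamma$.

**Our challenges.** Quasi-strong monotonicity says nothing about the difference between two trajectories, so contraction arguments do not apply. One-step minorization, used in [17], is too weak: with Gaussian noise, two typical iterates have one-step overlap $e^{-\Theta(1/\gamma)}$. The chains are also not reversible, so a bound on return times does not by itself give a mixing bound of the same order.

**Our techniques.** An explicit space-time subsolution bounds from below the probability of being very close to the solution at a prescribed time. A filling scheme adds up these probabilities over many times and gives a minorization of the optimal order. For the lower bound, we construct an almost harmonic function supported in a cone. A positivity property of the Gaussian kernel on odd functions turns it into bounds on the geometric rate and the variance.

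### 1.1 Related work

**Constant step-size methods.** The closest work is [17]. Qualitative ergodic theorems of the same kind hold for non-convex SGD [18] and, more recently, for reshuffled SGDA under quasi-strong monotonicity [5]. Explicit Wasserstein rates are known for strongly convex losses [3], contractive non-smooth iterations [19] and convex losses with flat minima [20]. We know of no earlier polynomial upper bound, or matching lower bound, for mixing under quasi-strong monotonicity alone.

**Mixing of noisy iterations.** Altschuler and Talwar [1] determined the mixing time of the Langevin algorithm for smooth convex potentials. Non-convex iterations are treated in [4, 6]. Bravo, Flores-Mella and Guzmán [2] allow non-smooth convex potentials. Their Rényi upper bound contains a harmonic sum whose coefficient, in our scaling, is a signal-to-noise ratio. This is the nearest precursor of our exponent. All these analyses compare the update at two points, which our non-smooth hypotheses do not allow.

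**Borrowed ideas.** Power-type Lyapunov functions go back to Lamperti [12], and the ratio of total to radial variance governs recurrence of zero-drift walks in [7]. The growth of the norm under tangential steps is familiar from scale-invariant training [13]. Space-time barriers are standard for parabolic equations [11], and filling schemes are classical [16]. We use Harris' theorem in the form of Hairer and Mattingly [10]. Occasional long jumps are used to speed up MCMC in [9].

## 2 Problem setup

### 2.1 Variational inequalities

Let $d\ge2$ and let $V:\mathbb R^d\to\mathbb R^d$ be Borel. We seek $x^*$ with $V(x^*)=0$. Two examples, both with $x^*=0$, will turn out to be extremal.

Fix a unit vector $e$, let $\vartheta=\vartheta(x)\in[0,\pi]$ be the angle between $x$ and $e$, and put
$$w(x)=(\cos^2\vartheta)\,x-\langle x,e\rangle e,\qquad w(0)=0 .$$
Then
$$\langle w,x\rangle=0,\qquad \langle w,e\rangle=-\langle x,e\rangle\sin^2\vartheta,\qquad \|w\|=|\langle x,e\rangle|\sin\vartheta. \tag{1}$$
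The field $-w$ turns $x$ towards the nearer of $\pm e$. It is a homogeneous version of Oja's rule [15].

**Example 2.1 (Smooth).** Let $V(x)=\mu x+\frac\ell4w(x)$ with $\ell\ge2\mu$. The Jacobian of $w$ is the sum of $(\cos^2\vartheta) I-ee^\top$ and $x(\nabla\cos^2\vartheta)^\top$, each of norm at most one. Hence $V$ is $\ell$-Lipschitz.

**Example 2.2 (Non-smooth).** Let $V(x)=\mu x+G\hat w(x)$, where $\hat w=w/\|w\|$ whenever $w\neq0$. On $e^\perp$ set $\hat w=0$. On $\mathbb Re\setminus\{0\}$ let $\hat w$ be a fixed unit vector orthogonal to $e$. For $d=2$ and $e=(1,0)$, this is the normalized descent-ascent field of the game $\min_{x_1}\max_{x_2}-(x_1x_2)^2$, plus weight decay.

### 2.2 Assumptions

A query at $x$ returns $V(x)+U(x)$. Each query uses an independent copy of the jointly measurable random field $U$.

**Assumption 1.** $V(x^*)=0$, and $\langle V(x),x-x^*\rangle\ge\mu\|x-x^*\|^2$ for all $x$, where $\mu>0$.

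As in [17], we distinguish two cases.

**Assumption 2 (Non-smooth case, for SGDA).** There are $G>0$ and $L\ge\mu$ with $\|V(x)\|\le G+L\|x-x^*\|$. For all $x$,
$$\mathbb EU(x)=0,\quad \mathbb E\|U(x)\|^2\le\sigma^2,\quad \mathbb E\,U(x)U(x)^\top\succeq\sigma_0^2I,\quad \mathbb E\|U(x)\|^3\le M,$$
where $\sigma_0>0$. There is a continuous function $p_0>0$ such that the law of $U(x)$ dominates $p_0(u)\,du$ whenever $\|x-x^*\|\le1$.

**Assumption 3 (Smooth case, for SGDA and SEG).** $V$ is $\ell$-Lipschitz, and $U\sim\mathcal N(0,\Sigma)$ does not depend on $x$. The numbers $\sigma^2=\operatorname{tr}\Sigma$ and $\sigma_0^2=\lambda_{\min}(\Sigma)>0$ satisfy $\sigma^2>2\sigma_0^2$, which is automatic for $d\ge3$. In this case we set $G=0$ and $\kappa=\ell/\mu$.

Throughout, Assumption 1 and one of Assumptions 2 and 3 are in force. In both cases
$$\beta:=\frac{G^2+\sigma^2}{2\sigma_0^2}\ge\frac d2\qquad\text{and}\qquad\beta>1 .$$

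**Definition 1.** A *hard instance* consists of the following.

- The noise does not depend on $x$ and has finite moments of all orders. Its covariance $\Sigma$ has trace $\sigma^2$ and smallest eigenvalue $\sigma_0^2$.
- The operator is that of Example 2.2 in the non-smooth case and of Example 2.1 in the smooth case, with $\Sigma e=\sigma_0^2e$.

*Constants.* The letters $c,C$ denote positive constants that may change from line to line. They never depend on $\gamma$ or on the particular operator.

- In the non-smooth case they depend on $d,G,L/\mu,\sigma,\sigma_0,M,p_0$, and for hard instances on the noise law. All statements hold for $\gamma\le\gamma_0$, where $\gamma_0$ depends on these data and on $\mu$.
- In the smooth case they depend only on $\Sigma$. All statements hold for $\kappa\ge\kappa_0(\Sigma)$ and $\gamma\le\gamma_0(\Sigma,\mu,\ell,\alpha)$, with $\alpha$ as below.

## 3 Algorithms

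The two methods are
$$x_{t+1}=x_t-\gamma\big(V(x_t)+U_t(x_t)\big) \tag{SGDA}$$
and, for a fixed $\alpha\in(0,1]$,
$$x_{t+1/2}=x_t-\gamma\big(V(x_t)+U_t\big),\qquad x_{t+1}=x_t-\alpha\gamma\big(V(x_{t+1/2})+U_{t+1/2}\big). \tag{SEG}$$
Let $P$ be the transition kernel. Put $\eta=\gamma$ for SGDA and $\eta=\alpha\gamma$ for SEG. Our results are stated in terms of a radius and a time:
$$r^2=\frac{\eta(G^2+\sigma^2)}{\mu},\qquad \tau=\begin{cases}(\gamma\mu)^{-\beta}&\text{in the non-smooth case,}\\[2pt] \kappa^{\beta-1}/(\eta\mu)&\text{in the smooth case.}\end{cases}$$

### 3.1 Rescaling and one-step estimates

Let $N=1$ in the non-smooth case and $N=\lceil1/(\eta\ell)\rceil$ in the smooth case. Define
$$h=\frac1N,\qquad T=\frac h{\eta\mu},\qquad z=\frac{x-x^*}{\eta\sigma_0\sqrt{2N}},\qquad q=\|z\|^2 .$$
Then $T=1/(\gamma\mu)$ in the non-smooth case and $T\in[\kappa/2,\kappa]$ in the smooth case. In both,
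$$NT^\beta\asymp\tau,\qquad \frac{\|x-x^*\|^2}{r^2}=\frac q{\beta T}. \tag{2}$$
Our convention on constants lets us take $T$ large. In the smooth case it also lets us take $h$ small given $\kappa$ and $\alpha$. We write $P$ for the kernel in either set of coordinates, and $\delta$ for the increment of the chain from $z$.

**Lemma 1.**

(a) $\mathbb E\|z+\delta\|^2\le(1-h/T)q+h(\beta+C/T)$ for all $z$.

(b) $\mathbb E\,\delta\delta^\top\succeq\frac h2I$ for all $z$, and $\mathbb E\|\delta\|^3\le Ch$ when $\|z\|\le T$.

(c) For each constant $R$ there is a constant $a_R>0$ such that $P^N(z,\cdot)\ge a_R\,\nu$ whenever $\|z\|\le R$. Here $\nu$ is the uniform distribution on that ball.

For large $T$, part (a) gives the usual descent inequality
$$\mathbb E\big[\|x_{t+1}-x^*\|^2\mid x_t\big]\le(1-\eta\mu)\|x_t-x^*\|^2+2\eta\mu r^2. \tag{3}$$
So $r$ is the scale of the error floor. We measure mixing from points that are already at this floor. If $\pi_\gamma$ is the stationary distribution, let
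$$t_{\rm mix}=\min\Big\{t:\ \sup_{\|x-x^*\|\le r}\|P^t(x,\cdot)-\pi_\gamma\|_{\rm TV}\le\tfrac14\Big\},$$
where the total variation distance takes values in $[0,1]$.

## 4 Main Results

**Informal Theorem.** *The worst-case mixing time is of order $\tau$, although the error relaxes in time $1/(\eta\mu)$.*

**Proof sketch.** Consider the non-smooth case. Two runs can be merged with constant probability when both are within $O(\gamma)$ of $x^*$, whereas a typical iterate is at distance $\sqrt\gamma$.

To leading order, one step increases the mean squared distance by at most $\gamma^2(G^2+\sigma^2)$, and has radial variance at least $\gamma^2\sigma_0^2$. These are the coefficients of the norm of a Brownian motion in dimension $2\beta$. Such a process descends from radius $\sqrt\gamma$ to radius $\gamma$ with probability about $\gamma^{\beta-1}$. The chain makes a new attempt every $1/\gamma$ steps, which suggests the time $\gamma^{-\beta}$.

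In Example 2.2 the tangential force has two effects. It holds the chain near one of the rays $\pm e$, so that switching rays requires a passage close to $x^*$. It also adds $\gamma^2G^2$ to the squared distance at every step, which makes such passages rarer. The usual diffusion approximation omits this second effect. Complete proofs are in Appendix C.

### 4.1 Minorization and trapping

**Lemma 2 (Minorization).** Let $n=\lceil T\rceil$. There is a probability measure $\bar\nu$ such that
$$P^{2nN}(z,\cdot)\ge c\,T^{1-\beta}\,\bar\nu\qquad\text{whenever }\|z\|^2\le16\beta T .$$

Let $z^\dagger=z-2\langle z,e\rangle e$ be the reflection of $z$, and let $\mathcal C=\{z\ne0:\cos\vartheta>1/2\}$.

**Lemma 3 (Trapping).** For a hard instance there is a Borel function $H:\mathbb R^d\to[0,1]$ such that:

(a) $H=0$ outside $\mathcal C$;

(b) $H\ge0.99$ wherever $\cos\vartheta\ge3/4$ and $\|z\|\ge\sqrt T/20$;

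(c) $\tilde H(z)=H(z)-H(z^\dagger)$ satisfies $P\tilde H\ge(1-C/\tau)H$ on $\{H>0\}$.

### 4.2 Mixing time, geometric rate and correlations

**Theorem 1.** The chain has a unique stationary distribution $\pi_\gamma$. For all $x$ and $t$,
$$\|P^t(x,\cdot)-\pi_\gamma\|_{\rm TV}\le C\Big(1+e^{-\eta\mu t/2}\,\frac{\|x-x^*\|^2}{r^2}\Big)e^{-ct/\tau}.$$
In particular $t_{\rm mix}\le C\tau$. If $x_0\sim\pi_\gamma$ and $\phi$ is $1$-Lipschitz, then
$$|\operatorname{Cov}(\phi(x_0),\phi(x_t))|\le Cr^2e^{-ct/\tau}.$$

**Theorem 2.** Consider a hard instance.

1. We have $t_{\rm mix}\ge c\tau$.
2. For SGDA with Gaussian noise, there is a point $x$ with $\|x-x^*\|\le r$ such that $\|P^t(x,\cdot)-\pi_\gamma\|_{\rm TV}\ge\frac13e^{-Ct/\tau}$ for all $t$.
3. For SGDA with Gaussian noise, $\pi_\gamma$ has mean $x^*$. In stationarity, $\operatorname{Cov}(\langle x_0,e\rangle,\langle x_t,e\rangle)$ is nonnegative for all $t$, and is at least $cr^2$ for $t\le c\tau$.

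Thus the best geometric rate valid throughout the non-smooth class is $1-\Theta(\gamma^\beta)$.

*Remark.* Reducing the noise raises the exponent. Averaging $B$ Gaussian queries per step gives $\beta=(BG^2+\sigma^2)/(2\sigma_0^2)$. Injecting isotropic Gaussian noise of fixed variance lowers $\beta$, but never below $d/2$.

## 5 Applications

### 5.1 Variance of the averaged iterate

Let $x_0\sim\pi_\gamma$ and $\bar x_n=\frac1n\sum_{t<n}x_t$. The variance in the CLT of [17] is
$$\operatorname{avar}(\phi)=\lim_{n\to\infty}\frac1n\operatorname{Var}\sum_{t<n}\phi(x_t).$$

**Corollary 1.** For every $n\ge1$ and every $1$-Lipschitz $\phi$,
$$\mathbb E\|\bar x_n-\mathbb E\bar x_n\|^2\le Cr^2\min\{1,\tau/n\},\qquad \operatorname{avar}(\phi)\le Cr^2\tau .$$
For SGDA on a hard instance with Gaussian noise, and $\phi=\langle\cdot,e\rangle$, both reverse inequalities hold with $c$ in place of $C$.

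The worst-case CLT variance is therefore of order $(G^2+\sigma^2)\mu^{-2}(\gamma\mu)^{1-\beta}$ in the non-smooth case and $\sigma^2\mu^{-2}\kappa^{\beta-1}$ in the smooth case. For $V(x)=\mu x$, with the same noise and test function, it equals $\sigma_0^2/\mu^2$.

### 5.2 Refinement by rare perturbations

The next result uses only a descent inequality, and none of our other assumptions.

**Theorem 3.** Suppose a Markov update $x\mapsto\tilde x$ satisfies
$$\mathbb E\|\tilde x-x^*\|^2\le(1-\theta)\|x-x^*\|^2+\theta R^2\qquad\text{for all }x,$$
where $0<\theta\le1/2$ and $R>0$. After each update, independently with probability $\theta/d$, add an independent $\mathcal N(0,R^2I)$ vector. The resulting kernel $Q$ has a unique stationary distribution $\pi$, and
$$\mathbb E_\pi\|x-x^*\|^2\le2R^2,\qquad \|Q^t(x,\cdot)-\pi\|_{\rm TV}\le5\Big(1+\frac{\|x-x^*\|^2}{R^2}\Big)e^{-\theta t/(100d)} .$$
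Moreover $\operatorname{avar}(\phi)\le C_0dR^2/\theta$ for $1$-Lipschitz $\phi$, where $C_0$ is an absolute constant.

By (3), this applies to both methods with $\theta=\eta\mu$ and $R^2=2r^2$. The mixing time becomes $O(d/(\eta\mu))$, and the CLT variance becomes $O(d(G^2+\sigma^2)/\mu^2)$. Theorem 2 does not apply to the modified chain, because these perturbations have size $\sqrt\gamma$ rather than $\gamma$.

## 6 Concluding remarks

Quasi-strong monotonicity gives the same error bounds as strong monotonicity, but it allows much slower mixing. The worst case is governed by one number, the ratio of the oracle's second moment to its smallest directional variance.

Our bounds are sharp in $\gamma$ and $\kappa$ as $\gamma\to0$. We have not optimized the dependence of the constants or thresholds on $d$ and $\beta$. For SEG, our lower bound concerns only the mixing time. The hard operators are not differentiable at the solution, and we do not determine the worst case among monotone operators. In particular, it would be interesting to know whether monotonicity forces $O(1/\gamma)$ mixing in the non-smooth case at every signal-to-noise ratio.

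## A Background in Continuous-Space Markov Chains

We need Harris' theorem with a prefactor that does not depend on the minorization constant. The argument is that of [10].

**Lemma A.1.** Let $Q$ be a Markov kernel, $\mathcal E:\mathbb R^d\to[0,\infty)$ a Borel function, and $0<a\le\theta\le1/2$. Suppose that $Q\mathcal E\le(1-\theta)\mathcal E+\theta$, and that
$$\|Q(x,\cdot)-Q(y,\cdot)\|_{\rm TV}\le1-a\qquad\text{whenever }\mathcal E(x)+\mathcal E(y)\le4 .$$
Then $Q$ has a unique invariant probability $\pi$, and $\pi(\mathcal E)\le1$. For every probability $\nu$,
$$\int(1+\mathcal E)\,d|\nu Q^k-\pi|\le10\,(1+\nu(\mathcal E))\,(1-a/4)^k .$$

*Proof.* Put $b=a/(2\theta)\le1/2$ and $\|\zeta\|_b=\int(1+b\mathcal E)\,d|\zeta|$. With $S=\mathcal E(x)+\mathcal E(y)$,
$$\|Q(x,\cdot)-Q(y,\cdot)\|_b\le2+bS-a\big(2\cdot\mathbf 1_{S\le4}+S/2-1\big)\le(1-a/4)(2+bS).$$
The second inequality holds because the expression multiplying $a$ is at least $1/2+S/8$. If $\zeta$ has total mass zero, integrating against $\zeta^+\otimes\zeta^-$ gives $\|\zeta Q\|_b\le(1-a/4)\|\zeta\|_b$. By completeness, there is exactly one invariant probability that integrates $\mathcal E$.

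Any invariant probability satisfies $\pi(\mathcal E\wedge j)\le\pi\big(((1-\theta)^k\mathcal E+1)\wedge j\big)$. Letting $k\to\infty$ and then $j\to\infty$ gives $\pi(\mathcal E)\le1$. This proves uniqueness.

Take $\zeta=\nu-\pi$ and $J=3(1+\nu(\mathcal E))$. The mass of $|\zeta Q^k|$ is at most $(1-a/4)^kJ$. The numbers $m_k=\int\mathcal E\,d|\zeta Q^k|$ satisfy $m_0\le J$ and $m_{k+1}\le(1-\theta)m_k+\theta(1-a/4)^kJ$. Since $\theta/(\theta-a/4)\le4/3$, we get $m_k\le\frac73(1-a/4)^kJ$. Adding the two bounds finishes the proof. ∎

## B Omitted Proofs of Section 3

Set $W(z)=\sqrt N\,V(x)/(\sqrt2\sigma_0)$ and $g=G/(\sqrt2\sigma_0)$. Let $\xi$ be the noise in the update step divided by $\sqrt2\sigma_0$. Then
$$\delta=-hW(z)-\sqrt h\,\xi+h\varepsilon,\qquad \langle W(z),z\rangle\ge\frac qT,\qquad \mathbb E\,\xi\xi^\top\succeq\tfrac12I,\qquad g^2+\mathbb E\|\xi\|^2\le\beta .$$
For SGDA, $\varepsilon=0$. For SEG,
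$$\varepsilon=W(z)-W\big(z-(hW(z)+\sqrt h\,\xi')/\alpha\big),$$
where $\xi'$ is an independent copy of $\xi$. When the noise is additive we write $\Gamma=\Sigma/(2\sigma_0^2)$ for the covariance of $\xi$.

### B.1 Proof of Lemma 1 in the non-smooth case

Here $h=1$ and $\|W(z)\|\le g+k\|z\|/T$, with $k=L/\mu$. Hence
$$\mathbb E\|z+\delta\|^2-q\le-\frac{2q}T+\beta+\frac{2gk\|z\|}T+\frac{k^2q}{T^2}.$$
Using $2gk\|z\|\le q/2+2g^2k^2$ and $T\ge2k^2$ gives (a).

Part (b) follows from $\mathbb E\,\delta\delta^\top=WW^\top+\mathbb E\,\xi\xi^\top$, and from $\|W\|\le g+k$ on $\|z\|\le T$.

For (c), when $\gamma$ is small, $\|z\|\le R$ implies $\|x-x^*\|\le1$ and $\|W(z)\|\le g+k$. The law of $z+\delta$ then dominates the density
$$z'\mapsto(\sqrt2\sigma_0)^d\,p_0\big(\sqrt2\sigma_0(z-W(z)-z')\big),$$
which is bounded below on $\|z'\|\le R$. ∎

### B.2 Proof of Lemma 1 in the smooth case

The map $W$ has Lipschitz constant at most $N\eta\ell\le2$, and $W(0)=0$. Hence $\|\varepsilon\|\le\frac2\alpha(2h\|z\|+\sqrt h\|\xi'\|)$. Write $o(1)$ for terms that vanish as $\gamma\to0$, uniformly in $V$ and $z$, with $\Sigma,\mu,\ell,\alpha$ fixed. Then
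$$\begin{gathered}\mathbb E\delta=-hW(z)+h(1+\|z\|)\,o(1),\qquad h\Gamma\preceq\mathbb E\,\delta\delta^\top=h\Gamma+h(1+q)\,o(1),\\ \|\delta\|\le6h\|z\|+\sqrt h\,(\|\xi\|+2\|\xi'\|).\end{gathered} \tag{B.1}$$
Since $\operatorname{tr}\Gamma=\beta$, parts (a) and (b) follow once $h$ is small given $\kappa$ and $\alpha$.

For (c), condition on the look-ahead noises. The chain becomes $z_{i+1}=z_i-hb_i-\sqrt h\,\xi_i$, where $b_i$ is a function of $(z_i,\xi_i')$ with $\|b_i\|\le3\|z_i\|+\|\xi'_i\|$. Compare its path density with that of the Gaussian walk without drift. The density of $z_N$ at $z'$ equals the $\mathcal N(z,\Gamma)$ density at $z'$ times $\mathbb E e^{-Y}$, where
$$Y=\sum_{i<N}\Big(\langle b_i,\Gamma^{-1}(z_{i+1}-z_i)\rangle+\frac h2\langle b_i,\Gamma^{-1}b_i\rangle\Big).$$
In this expectation, $(z_i)$ is the bridge of the driftless walk from $z$ to $z'$, independent of $(\xi_i')$. For $\|z\|,\|z'\|\le R$, the bridge satisfies
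$$\mathbb E[z_{i+1}-z_i\mid z_i]=\frac{z'-z_i}{N-i},\qquad \mathbb E\|z'-z_i\|^2\le C\,\frac{N-i}N,\qquad \mathbb E\|b_i\|^2\le C .$$
By Cauchy–Schwarz, $\mathbb EY\le C\sum_{i<N}(N(N-i))^{-1/2}+C\le C$. Jensen's inequality gives $\mathbb Ee^{-Y}\ge e^{-C}$, which proves (c). ∎

## C Omitted Proofs of Section 4

For a function of $z$ of the form $u(q)$, the first- and second-order Taylor terms in $\delta$ add up to
$$u'(q)\big(2\langle z,\delta\rangle+\|\delta\|^2\big)+2u''(q)\langle z,\delta\rangle^2. \tag{C.1}$$

### C.1 Proof of Lemma 2

**Step 1: a subsolution.** For $s\ge1$ put $y=q/s$ and
$$u_s(z)=s^{-\beta}\Big[(1+Ks^{-1/8})e^{-y}-s^{-1/8}e^{-y/2}\Big].$$
Differentiation gives
$$(q\partial_q^2+\beta\partial_q-\partial_s)u_s=s^{-\beta-9/8}\Big[\frac K8e^{-y}+\Big(\frac y4-\frac\beta2-\frac18\Big)e^{-y/2}\Big].$$
Fix $K=K(\beta)$ so that the last bracket is at least $e^{-y/2}$ for all $y\ge0$. We claim that for a large constant $s_0$,
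$$P(u_s)_+\ge(u_{s+h})_+\qquad\text{for }s_0\le s\le3T. \tag{C.2}$$

It suffices to consider points with $u_{s+h}(z)>0$, that is,
$$e^{-q/(2(s+h))}>\frac{(s+h)^{-1/8}}{1+K(s+h)^{-1/8}} .$$
For large $s_0$ this implies $q\le s\log s$ and $e^{-y/2}\ge\frac34s^{-1/8}$. The first bound gives $\|z\|\le T$ for large $T$. The second gives $\partial_qu_s\le0\le\partial_q^2u_s$ at $z$.

On all of $\mathbb R^d$, the third $z$-derivatives of $u_s$ are $O(s^{-\beta-3/2})$. Also $|\partial_qu_s|\le Cs^{-\beta-1}$ and $|\partial_s^2u_s|\le Cs^{-\beta-2}$. By (C.1) and Lemma 1(a,b),
$$Pu_s-u_s\ge h\big[(\beta+C/T)\partial_qu_s+q\partial_q^2u_s-Cs^{-\beta-3/2}\big].$$
Now use $u_{s+h}-u_s\le h\partial_su_s+Chs^{-\beta-2}$ and $1/T\le3/s$. We obtain
$$Pu_s-u_{s+h}\ge h\big[\tfrac34s^{-\beta-5/4}-Cs^{-\beta-3/2}\big]\ge0$$
for large $s_0$. This proves (C.2).

Let $Q=P^N$ and $v_k=(u_{s_0+k})_+$. For large $T$ we have $s_0+2n\le3T$, and the following hold:

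- $Qv_k\ge v_{k+1}$ for $0\le k<2n$.
- $\sum_{k\ge0}\sup v_k\le C_1$, because $\beta>1$.
- $v_0\le C_2\mathbf 1_{\mathbb B}$, where $\mathbb B=\{\|z\|\le R\}$ and $R$ is a constant.
- $v_k(z)\ge c_1T^{-\beta}$ if $n\le k\le2n$ and $q\le16\beta T$, because then $y\le16\beta$.

**Step 2: filling.** Take $a_R$ and $\nu$ from Lemma 1(c). Put $\epsilon=c_1T^{-\beta}/(C_1+C_2/a_R)$. Fix $z$ with $q\le16\beta T$, and define signed measures
$$\nu_n=Q^n(z,\cdot),\qquad \nu_{k+1}=\nu_kQ-\epsilon\nu\quad(n\le k<2n).$$
We show by induction that they are all nonnegative. Suppose $\nu_n,\dots,\nu_k\ge0$. For $n\le j<k$,
$$\nu_{j+1}(v_{k-j-1})\ge\nu_j(v_{k-j})-\epsilon\sup v_{k-j-1}.$$
Summing over $j$ and using $\nu_n(v_{k-n})\ge v_k(z)$ gives
$$C_2\,\nu_k(\mathbb B)\ge\nu_k(v_0)\ge c_1T^{-\beta}-C_1\epsilon=C_2\epsilon/a_R .$$
Hence $\nu_kQ\ge a_R\nu_k(\mathbb B)\,\nu\ge\epsilon\nu$, so $\nu_{k+1}\ge0$.

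Finally, $\nu_{2n}\ge0$ means that $Q^{2n}(z,\cdot)\ge\epsilon\sum_{j<n}\nu Q^j$. The right side does not depend on $z$ and has mass $n\epsilon\ge cT^{1-\beta}$. ∎

### C.2 Proof of Theorem 1

Let $\mathcal E=q/(4\beta T)=\|x-x^*\|^2/(4r^2)$. By (3),
$$P^j\mathcal E\le(1-\eta\mu)^j\mathcal E+\tfrac12 .$$
Together with Lemma 2, this shows that Lemma A.1 applies to $P^{2nN}$ with $\theta=1/2$ and $a=cT^{1-\beta}$. Let $\pi_\gamma$ be the invariant law of $P^{2nN}$. Since $\pi_\gamma P$ is also invariant for this kernel, $\pi_\gamma$ is the unique invariant law of $P$.

Write $t=j+2nNk$ with $k=\lfloor t/(4nN)\rfloor$, so that $j\ge t/2$. Apply Lemma A.1 with initial law $P^j(x,\cdot)$. By (2), $a/(nN)\asymp1/\tau$, and therefore
$$\int(1+\mathcal E)\,d|P^t(x,\cdot)-\pi_\gamma|\le C\big(1+e^{-\eta\mu t/2}\mathcal E(x)\big)e^{-ct/\tau}. \tag{C.3}$$
This proves the total variation bound.

For the covariance bound, assume $\phi(x^*)=0$, so that $\phi^2\le4r^2\mathcal E$. By Cauchy–Schwarz,
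$$|P^t\phi(x)-\pi_\gamma(\phi)|^2\le8r^2\int\mathcal E\,d|P^t(x,\cdot)-\pi_\gamma| .$$
Integrating and using (C.3) gives $\|P^t\phi-\pi_\gamma(\phi)\|_{L^2(\pi_\gamma)}\le Cre^{-ct/(2\tau)}$. Since $\|\phi\|_{L^2(\pi_\gamma)}\le2r$, the claim follows. ∎

### C.3 Proof of Lemma 3

Put $\omega=1-\cos\vartheta$, with $\omega(0)=1$, and write $\Delta f=f(z+\delta)-f(z)$. Fix an integer $m\ge2\beta+2$. Let $A$ be the event $\{\|\delta\|\le\|z\|/2\}$, and let
$$\rho=\begin{cases}1/\|z\|&\text{in the non-smooth case,}\\ \max\{1/\|z\|,\,T^{-1/2}\}&\text{in the smooth case.}\end{cases}$$
In the two cases, $W=z/T+g\hat w$ and $W=z/T+g'w$ respectively, where $g'=N\eta\ell/4\in[\frac14,\frac12]$.

**Step 1: increments.** For $z\in\mathcal C$ with $\|z\|\ge1$, we claim that
$$\mathbb P(A^c)\le Ch\rho^m,\qquad \mathbb E\Delta\omega\le h(-c\,\omega\rho+C\rho^2),\qquad \mathbb E|\Delta\omega|^j\le Ch\rho^j\quad(2\le j\le m). \tag{C.4}$$
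In the non-smooth case let $\delta'=-(g\hat w+\xi)/(1-1/T)$, so that $z+\delta=(1-1/T)(z+\delta')$. In the smooth case let $\delta'=\delta$. In both cases, using (B.1) with small $h$ in the second,
$$\omega(z+\delta)=\omega(z+\delta'),\qquad \|\delta\|\le\frac{\|z\|}T+\|\delta'\|,\qquad \mathbb E\Big(\frac{\|\delta'\|}{\|z\|}\Big)^j\le Ch\rho^j\quad(2\le j\le m).$$
The function $\omega$ is bounded, homogeneous of degree zero, and smooth off the origin. Hence
$$|\Delta\omega|\le C\frac{\|\delta'\|}{\|z\|},\qquad |\Delta\omega-\langle\nabla\omega,\delta'\rangle|\le C\frac{\|\delta'\|^2}{\|z\|^2}.$$
With Markov's inequality, this gives the first and third bounds in (C.4).

For the second, note that $\langle\nabla\omega,z\rangle=0$, and that $\langle\nabla\omega,w\rangle=\cos\vartheta\sin^2\vartheta$ by (1). In the non-smooth case,
$$\mathbb E\langle\nabla\omega,\delta'\rangle\le-g\sin\vartheta/\|z\|\le-g\omega\rho .$$
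In the smooth case, (B.1) gives
$$\mathbb E\langle\nabla\omega,\delta'\rangle=-hg'\cos\vartheta\sin^2\vartheta+h\,o(1)\le-\tfrac3{16}h\omega+h\rho^2 .$$
Since $\rho\le1$, this proves (C.4).

If in addition $q\le4T$, then $q^{-1/2}\le\rho\le2q^{-1/2}$ and $\mathbb E\|\delta\|^3\le Ch$. Moreover,
$$|\mathbb E\langle z,\delta\rangle|+\big|\mathbb E\|\delta\|^2-h\beta\big|\le Ch\frac qT,\qquad \Big|\mathbb E\langle z,\delta\rangle^2-\frac{hq}2\Big|\le Chq\Big(\omega+\frac qT\Big). \tag{C.5}$$
Indeed, $\Gamma e=e/2$ implies $0\le\langle z,\Gamma z\rangle-q/2\le2\beta q\omega$. In the non-smooth case the three expectations equal $-q/T$, $\beta+q/T^2$ and $q^2/T^2+\langle z,\Gamma z\rangle$. In the smooth case, (C.5) follows from (B.1).

**Step 2: the radial barrier.** Let $z\in\mathcal C$ with $1\le q\le4T$, and fix $k>0$. On $A$, the Taylor remainder of $q^{-k}$ is $O(q^{-k-3/2}\|\delta\|^3)$. On $A^c$, the terms (C.1) obey the same bound. So (C.5) gives
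$$\mathbb E[\Delta q^{-k};A]=hq^{-k-1}\big[k(k+1-\beta)+O(\omega+q/T+q^{-1/2})\big]. \tag{C.6}$$
Next write $\Delta(\omega q^{-k})=q^{-k}\Delta\omega+\omega\,\Delta q^{-k}+\Delta\omega\,\Delta q^{-k}$. Bound the three terms by (C.4), (C.6) and Cauchy–Schwarz respectively. This gives
$$\mathbb E[\Delta(\omega q^{-k});A]\le hq^{-k-1/2}\big[-c\,\omega+Cq^{-1/2}\big]. \tag{C.7}$$

Let $b=\min\{\frac14,\frac{\beta-1}2\}$. Let $\chi$ be a smooth function with values in $[0,1]$ that equals $1$ on $[0,\frac12]$ and $0$ on $[1,\infty)$. Define
$$f(z)=\chi(q/T)\,q^{1-\beta}\Big[1+(q/T)^b-q^{-b}+K'\omega q^{-1/2}\Big].$$
If $q\le T/5$, the cutoff equals one at $z$ and, on $A$, at $z+\delta$. Apply (C.6) with $k=\beta-1$ and $k=\beta-1\mp b$, and (C.7) with $k=\beta-\frac12$:
$$\mathbb E[\Delta f;A]\le hq^{-\beta}\Big[-c(q/T)^b-cq^{-b}-cK'\omega+C\big(\omega+q/T+(1+K')q^{-1/2}\big)\Big].$$
Choose $K'=C/c$. Then choose a small constant $\epsilon\le1/5$ and a large constant $R$. We get
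$$\mathbb E[\Delta f;A]\le-c\,hq^{-\beta-b}\qquad\text{for }R^2\le q\le\epsilon T, \tag{C.8}$$
and enlarging $R$ does not change this $c$.

For larger $q$, write $f=T^{1-\beta}[f_1(q/T)+\omega f_2(q/T)]$. Here $f_2\ge0$, and $f_1,f_2$ have $C^3$ norms on $[\epsilon/4,9]$ bounded uniformly in $T$. The same expansions give
$$\mathbb E[\Delta f;A]\le ChT^{-\beta}\le Ch\rho^{2\beta}\qquad\text{for }\epsilon T\le q\le4T. \tag{C.9}$$
For $q>4T$ we have $\Delta f=0$ on $A$.

**Step 3: the angular barrier.** Put $y=(4\omega-1)_+$ and $B=y^m$. Taylor's formula gives
$$\Delta B\le4my^{m-1}\Delta\omega+C\big(y^{m-2}|\Delta\omega|^2+|\Delta\omega|^m\big).$$
On $\mathcal C$ we have $y\le1$, and $y>0$ implies $\omega>1/4$. By (C.4),
$$\mathbb E\Delta B\le h\big[-c\rho y^{m-1}+C\rho^2y^{m-2}+C\rho^m\big].$$
If $y\ge2C\rho/c$, the middle term is at most half the size of the first. Otherwise it is $O(\rho^m)$. Since $\Delta B\ge-1$, restricting to $A$ costs at most $\mathbb P(A^c)$. Hence
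$$\mathbb E[\Delta B;A]\le h\big[-c\rho y^{m-1}+C\rho^m\big]. \tag{C.10}$$

**Step 4: conclusion.** Take $R$ so large that $(R/2)^{-2b}\le\frac12$, and take $T\ge R^2/\epsilon$. Define
$$F=2R^{2\beta-2}f+B,\qquad H=(1-F)_+\ \text{ for }\|z\|>R,\qquad H=0\ \text{ for }\|z\|\le R .$$
We have $f\ge0$ on $\|z\|\ge R/2$, and $F\ge1$ on $R/2\le\|z\|\le R$. Thus $0\le H\le1$, and $H\ge1-F$ on $\|z\|\ge R/2$. Property (a) holds because $B\ge1$ outside $\mathcal C$. On the set in (b), $B=0$ and $F=O(T^{1-\beta})$, so (b) holds for large $T$.

Suppose $H(z)>0$. On $A$ we have $\|z+\delta\|>R/2$ and $\langle z+\delta,e\rangle>0$. Therefore $\tilde H(z+\delta)=H(z+\delta)\ge1-F(z+\delta)$ on $A$, and
$$P\tilde H(z)-H(z)\ge-\mathbb E[\Delta F;A]-2\,\mathbb P(A^c).$$

If $q\le\epsilon T$, then (C.4), (C.8) and (C.10) bound the right side below by $h(cq^{-\beta-b}-Cq^{-\beta-1})$. These constants do not depend on $R$, so the bound is nonnegative once $R$ is large. This fixes $R$.

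If $q>\epsilon T$, then $\rho^2\le1/(\epsilon T)$, and (C.4), (C.9) and (C.10) give
$$P\tilde H(z)-H(z)\ge h\big[c\rho y^{m-1}-C\rho^{2\beta}\big].$$
When $y\ge\frac12$, this is nonnegative for large $T$. When $y<\frac12$, we have $H(z)\ge1-2^{-m}-O(T^{1-\beta})\ge\frac12$, so the right side is at least $-ChT^{-\beta}H(z)$. By (2), this proves (c). ∎

### C.4 Proof of Theorem 2

Let $\Lambda=1-C/\tau\ge\frac12$ be the factor in Lemma 3(c), and let $z_\pm=\pm\sqrt T\,e$. By (2), both points satisfy $\|x-x^*\|\le r$.

**Part 1.** Since $H\ge\tilde H$ and $PH\ge0$, Lemma 3 gives $PH\ge\Lambda H$ everywhere. Hence
$$P^t(z_+,\mathcal C)\ge P^tH(z_+)\ge0.99\,\Lambda^t>\tfrac34\qquad\text{for }t\le c\tau .$$
Replacing $e$ by $-e$ leaves the instance unchanged, so also $P^t(z_-,-\mathcal C)>\frac34$. One of the disjoint cones $\pm\mathcal C$ has stationary mass at most $\frac12$. Thus $t_{\rm mix}\ge c\tau$.

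**Part 2.** Let $X(z)=\langle z,e\rangle$ and $\Psi(z)=z-hW(z)$. The map $\Psi$ commutes with the reflection. By (1),
$$X(\Psi(z))=(1-h/T)X+h\psi,\qquad \psi=\begin{cases}g\operatorname{sign}(X)\sin\vartheta&\text{in the non-smooth case,}\\ g'X\sin^2\vartheta&\text{in the smooth case.}\end{cases} \tag{C.11}$$
In particular, $\Psi$ preserves $\{X>0\}$.

Let $\mathcal K$ be the set of Borel functions $f$ of at most linear growth such that $f(z^\dagger)=-f(z)$ and $f\ge0$ on $\{X>0\}$. We claim that $P\mathcal K\subset\mathcal K$. Since $e$ is an eigenvector of $\Gamma$, the density $k$ of $\sqrt h\,\xi$ factors into a centered Gaussian density in $X$ and a density on $e^\perp$. So for $f\in\mathcal K$, the function $Pf$ is odd under the reflection, and
$$Pf(z)=\int_{X(z')>0}f(z')\big[k(z'-\Psi(z))-k(z'^\dagger-\Psi(z))\big]\,dz'\ge0\qquad\text{when }X(z)>0 .$$
This proves the claim.

Now $\tilde H\in\mathcal K$, so $P\tilde H\ge0$ on $\{X>0\}$. Together with Lemma 3(c), this gives $P\tilde H-\Lambda\tilde H\in\mathcal K$. Iterating,
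$$P^t\tilde H\ge\Lambda^tH\qquad\text{on }\{X>0\}. \tag{C.12}$$
By uniqueness, $\pi_\gamma$ is invariant under the reflection, so $\pi_\gamma(\tilde H)=0$. As $|\tilde H|\le1$,
$$\|P^t(z_+,\cdot)-\pi_\gamma\|_{\rm TV}\ge\tfrac12P^t\tilde H(z_+)\ge\tfrac13\Lambda^t\ge\tfrac13e^{-2Ct/\tau}.$$

**Part 3.** The law $\pi_\gamma$ has a density, and $W(-z)=-W(z)$ almost everywhere. By uniqueness, $\pi_\gamma$ is invariant under $z\mapsto-z$, so its mean is $x^*$.

Put $a=\sqrt T/20$. We first show that
$$\pi_\gamma(|X|<a)\le0.1,\qquad \int_{X\ge a}H\,d\pi_\gamma\ge0.4. \tag{C.13}$$
The absolute value of a Gaussian with fixed variance is stochastically increasing in the absolute value of its mean. By (C.11), $|X(z_t)|$ therefore stochastically dominates $|Y_t|$, where $Y_0=0$ and $Y_{t+1}=(1-h/T)Y_t+\mathcal N(0,h/2)$. The limiting variance of $Y_t$ is at least $T/4$. Hence $\pi_\gamma(|X|<a)\le4a/\sqrt{2\pi T}<0.1$. By symmetry, $\pi_\gamma(X\ge a)\ge0.45$.

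Stationarity of $X^2$ and (C.11) give
$$(1-h/T)\,\pi_\gamma(X\psi)\le\pi_\gamma(X^2)/T\le C .$$
We have $X\psi\ge0$ everywhere, and $X\psi\ge c\sqrt T$ on $\{X\ge a,\ \cos\vartheta<\frac34\}$. So this set has mass $O(T^{-1/2})$. Lemma 3(b) now gives the second bound in (C.13).

The functions $X$ and $X-a\tilde H+a\operatorname{sign}(X)\mathbf 1_{|X|<a}$ belong to $\mathcal K$. By (C.12), on $\{X>0\}$,
$$P^tX\ge0\qquad\text{and}\qquad P^tX\ge a\big(\Lambda^tH-P^t\mathbf 1_{|X|<a}\big).$$
Thus every covariance $\pi_\gamma(X\,P^tX)$ is nonnegative, and
$$\pi_\gamma(X\,P^tX)\ge2a\int_{X\ge a}P^tX\,d\pi_\gamma\ge2a^2(0.4\,\Lambda^t-0.1).$$
For $t\le c\tau$ we have $\Lambda^t\ge\frac12$, so this is at least $T/2000$. By (2), that is $cr^2$ in the original coordinates. ∎

## D Omitted Proofs of Section 5

### D.1 Proof of Corollary 1

Let $c_t=\operatorname{Cov}(\phi(x_0),\phi(x_t))$. Then
$$\operatorname{Var}\Big(\frac1n\sum_{t<n}\phi(x_t)\Big)=\frac1{n^2}\sum_{i,j<n}c_{|i-j|},\qquad \operatorname{avar}(\phi)=c_0+2\sum_{t\ge1}c_t .$$
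The upper bounds follow from Theorem 1, applied to $\phi$ and to each coordinate. The lower bounds follow from Theorem 2(3), since the number of pairs $i,j<n$ with $|i-j|\le c\tau$ is at least a constant times $n\min\{n,\tau\}$. ∎

### D.2 Proof of Theorem 3

The perturbation adds $\theta R^2$ to the second moment. Hence $\mathcal E=\|x-x^*\|^2/(2R^2)$ satisfies $Q\mathcal E\le(1-\theta)\mathcal E+\theta$.

Suppose $\mathcal E(x)+\mathcal E(y)\le4$. For independent updates $\tilde x,\tilde y$,
$$\mathbb E\|\tilde x-\tilde y\|^2\le2\big(8(1-\theta)R^2+2\theta R^2\big)\le16R^2 .$$
Use the same coin for both chains. When it calls for a perturbation, couple $\mathcal N(\tilde x,R^2I)$ and $\mathcal N(\tilde y,R^2I)$ maximally. They then agree with probability $2\Phi(-\|\tilde x-\tilde y\|/(2R))$, where $\Phi$ is the standard normal distribution function. This is a convex decreasing function of the distance, so its expectation is at least $2\Phi(-2)>1/25$.

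Lemma A.1 therefore applies with $a=\theta/(25d)$. It gives uniqueness, the moment bound and the total variation bound. The Cauchy–Schwarz argument of Section C.2 bounds the lag-$t$ covariance by an absolute constant times $R^2e^{-\theta t/(200d)}$. Summing over $t$ proves the variance bound. ∎
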